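# Block-Coordinate Descent without Function Values: The Price of Adapting to Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive block-coordinate methods try to learn one stepsize per block from partial gradients alone, so that the units of the blocks stop mattering. We determine the cost of doing so for nonconvex objectives, up to absolute constants. Suppose that $s\ge2$ blocks have unknown smoothness constants in $[1,\rho]$. Let $T=\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap and $\varepsilon$ is the target gradient size in the standard smoothness-weighted norm. Backtracking with function values needs $O(s(T+\log\rho))$ evaluations. Without function values, we prove that deterministic methods need $\Theta(s\rho T)$ partial gradients, which is the cost of not adapting at all. Randomized methods need $\Theta(s(T+\sqrt{\rho T}))$. A new method, P-BCGD, attains this bound without backtracking, and its analysis also covers local smoothness and cyclic or shuffled orders. Finally, on Polyak–Łojasiewicz functions with constant condition number in unknown units, every gradient-only method can be forced to make $2^{\Omega(s)}$ queries where backtracking makes $O(s^2)$.

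## 1 Introduction

Block-coordinate gradient descent (BCGD) splits the variables into $s$ blocks and takes a gradient step on one block at a time. Let $L_\sigma$ be the smoothness constant of block $\sigma$. With stepsizes $1/L_\sigma$ and uniformly random blocks, $O(s\Delta/\varepsilon^2)$ steps produce a point satisfying

$$\|\nabla f(x)\|_*^2:=\sum_{\sigma=1}^s\frac{\|[\nabla f(x)]_\sigma\|^2}{L_\sigma}\le\varepsilon^2 \tag{1}$$

with constant probability, even for nonconvex $f$ [12, 13]. Rescaling a block changes neither the criterion nor the number of steps. This is a main attraction of the method, but it requires knowing every $L_\sigma$.

Linesearch removes this requirement at the expense of evaluating $f$. Wang and Yin [16] proposed to avoid those evaluations too. They give each block its own copy of the Malitsky–Mishchenko rule [11], which estimates smoothness from differences of gradients. Their motivating example has blocks measured in kilometers, meters and millimeters. They study convex objectives and close by asking for guarantees in the nonconvex case and for cyclic and shuffled orders.

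We study the underlying question for all methods at once: *how well can a method that sees only gradients adapt to the smoothness of each block?* With $L_\sigma\in[1,\rho]$, $s\ge2$ and $T=\Delta/\varepsilon^2$, the answer is as follows.

| Setting | Evaluations needed for (1) | Reference |
|---|---|---|
| Function values allowed, or $f$ convex in each block | $O(s(T+\log\rho))$ | standard; Proposition 3.1 |
| Gradients only, randomized | $\Theta(s(T+\sqrt{\rho T}))$ | Theorem 4.1 |
| Gradients only, deterministic | $\Theta(s\rho T)$ | Theorem 4.1 |

In the worst case, blockwise adaptation without function values is

1. **impossible for deterministic methods**: no rule improves by more than a constant factor on the common stepsize $1/\rho$. This covers the cyclic variant in [16], as well as AdaGrad and Adam with exact gradients;

2. **possible with randomization**: P-BCGD matches BCGD with known constants once $T\ge\rho$, and has the optimal dependence on $\rho$ below that threshold;

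3. **exponentially expensive when the units are arbitrary**: this holds even for reducing the objective gap by a constant factor under the Polyak–Łojasiewicz (PL) condition, and even if a small multiple of $s$ linesearch tests is allowed.

The obstruction already appears with two variables $a,b$. Suppose the observed partial derivatives are $a+b-1$ and $a+b+1$, so they disagree about the right value of $a+b$. In our instances one of them is offset by a sawtooth whose steep sides are too narrow to be seen. The sawtooth makes its variable stiff, so criterion (1) is governed by the other variable. Function values reveal which variable is which. Gradients reveal nothing until a query lands on a steep side.

Section 2 reviews earlier work, Section 3 develops P-BCGD, and Section 4 states the lower bounds. The proofs are in the Appendix.

## 2 Related Work in Literature

### 2.1 Adaptive first-order methods

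AdaGrad [7], Adam [10] and the method of [11] choose stepsizes without evaluating the objective. For a single unknown smoothness constant, a grid search costs only logarithmic factors, even in stochastic nonconvex problems [1]. Lower bounds on adaptivity are known for stochastic convex optimization [3] and for particular AdaGrad variants [5].

Jiang, Maladkar and Mokhtari [8] analyze AdaGrad under coordinatewise smoothness and give lower bounds from separable instances. They measure the gradient in the $\ell_1$ norm. Since $\|v\|_1^2\le(\sum_\sigma L_\sigma)\|v\|_*^2$ for scalar blocks, their guarantee is of a weaker kind than (1).

The closest work in technique is that of Chewi, Bubeck and Salim [4]. In one dimension with known smoothness, they show that finding a stationary point takes $\Theta(\varepsilon^{-2})$ derivatives deterministically, $\Theta(\varepsilon^{-1})$ with randomization, and $\Theta(\log(1/\varepsilon))$ queries with function values. We borrow two ideas from them. A steep rise can be hidden at a random position or between deterministic queries, and its height is controlled by the square of its width.

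One-dimensional instances and their direct sums cannot give our bounds. If $f$ is block-separable, one can try every dyadic stepsize on each block and keep the smallest partial gradient, at total cost $O(sT(1+\log\rho))$. The polynomial price in $\rho$ comes from the coupling between blocks.

Using a gradient at a random point of a step as a substitute for a function difference appears in [17, 6]. We take the part of the lower bound that does not involve $\rho$ from Carmon, Duchi, Hinder and Sidford [2].

### 2.2 Block-coordinate descent

Nesterov [12] analyzes randomized BCGD in the weighted norms used here and gives a derivative-based backtracking rule for convex problems. Nonconvex and PL rates with known constants appear in [13, 9]. Local block smoothness is handled in [14] by a linesearch on the objective.

Seraghiti's bAdag [15] is a recent gradient-only block method with nonconvex guarantees. For uniform sampling in dimension $p$, its bound for the Euclidean gradient norm is $\tilde O(s^2(\Delta+p\rho)^2/\varepsilon^2)$. Its cyclic and greedy variants fall under our deterministic lower bound. We know of no earlier gradient-only bound for (1) whose coefficient of $\varepsilon^{-2}$ is independent of $\rho$.

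We take our question from [16] but do not use its theorems. Inequality (9) in their proofs applies the convexity inequality to a single block. That step fails for $f(x)=\|x\|^2/2$ at $x=(0,1)$ with the first block selected.

## 3 Algorithm Development

### 3.1 Notation

We minimize $f\in C^1(\mathbb R^p)$ with $f^*=\inf f>-\infty$. The vector $[x]_\sigma$ keeps block $\sigma$ of $x$ and is zero elsewhere.

A positive vector $L=(L_1,\dots,L_s)$ is a *smoothness profile* of $f$ on $\mathcal C$ if

$$\|[\nabla f(x)-\nabla f(y)]_\sigma\|\le L_\sigma\|x-y\|$$

whenever $x-y$ is supported on block $\sigma$ and the segment from $x$ to $y$ lies in $\mathcal C$. We write $\|v\|_L^2=\sum_\sigma L_\sigma\|[v]_\sigma\|^2$. Its dual norm is $\|\cdot\|_*$ from (1). The PL condition with condition number $\kappa\ge1$ is

$$\|\nabla f(x)\|_*^2\ge\frac2\kappa\,(f(x)-f^*)\qquad\text{for all }x. \tag{2}$$

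Throughout, $\Delta\ge f(x_0)-f^*$ and $T=\Delta/\varepsilon^2\ge1$.

A *query* $(x,\sigma)$ returns $[\nabla f(x)]_\sigma$. A *gradient-only method* accesses $f$ through queries alone. Its query points, memory and computation are unrestricted.

### 3.2 Backtracking

We first record the standard baseline (compare [12, 14]). Start with all $\alpha_\sigma=1$. At each iteration, draw $\sigma$ uniformly and put $v=[\nabla f(x)]_\sigma$. Halve $\alpha_\sigma$ until

$$f(x-\alpha_\sigma v)\le f(x)-\tfrac12\alpha_\sigma\|v\|^2, \tag{3}$$

and take that step. If $f$ is convex in each block, one may use instead the gradient test

$$\langle[\nabla f(x-\alpha_\sigma v)]_\sigma,v\rangle\ge\tfrac12\|v\|^2. \tag{4}$$

**Proposition 3.1.** *Let $L\in[1,\rho]^s$ be a smoothness profile on $\mathbb R^p$. After $O(s(T+\log\rho))$ evaluations, a uniformly chosen iterate $\hat x$ satisfies $\mathbb E\|\nabla f(\hat x)\|_*^2\le\varepsilon^2/6$. Under (2), $O(s(\kappa n+\log\rho))$ evaluations reduce the expected gap by the factor $2^{-n}$, for any $n\ge1$.*

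### 3.3 P-BCGD

Without convexity, passing (4) at the end of a step says nothing about the interior of the step. Probed BCGD (Algorithm 1) therefore applies the test at random points along the way. It stops at the first failure, keeps the distance already covered, and halves the stepsize of that block.

**Algorithm 1** P-BCGD

> **Input:** $x_0\in\mathbb R^p$, stepsizes $\alpha_\sigma=\alpha_\sigma^0>0$, $\theta>0$
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Select a block $\sigma=\sigma(k)$ and query $v_k=[\nabla f(x_k)]_\sigma$.
> 2. Set $t_k\leftarrow\alpha_\sigma$ and $\nu_k\leftarrow\|v_k\|/\sqrt{\theta\alpha_\sigma}$.
> 3. Go through the points $t$ of a fresh Poisson process of rate $\nu_k$ on $[0,\alpha_\sigma]$ in increasing order. At each one, query $[\nabla f(x_k-tv_k)]_\sigma$ (a *probe*).
> 4. If a probe has $\langle[\nabla f(x_k-tv_k)]_\sigma,v_k\rangle<\frac12\|v_k\|^2$ (an *alarm*), stop probing and set $t_k\leftarrow t$, $\alpha_\sigma\leftarrow\alpha_\sigma/2$.
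> 5. Set $x_{k+1}\leftarrow x_k-t_kv_k$.
>
> **end for**

The selection of $\sigma(k)$ may depend on $f$ and on the entire past. The objective can increase, because the probes can miss a rise. The rate $\nu_k$ is chosen so that the expected missed rise is at most $\theta L_\sigma\alpha_\sigma$ times the probability of an alarm. Each alarm halves $\alpha_\sigma$, so these losses form a geometric series.

To treat local smoothness, fix $D\in(0,\infty]$ and let $\mathcal C=\{x:f(x)\le f(x_0)+D\}$. For the analysis only, we stop the run at the point where its polygonal path first leaves $\mathcal C$. Let $\tau$ be the index of that iteration, with $t_\tau$ shortened accordingly. Put $\tau=\infty$ if the path never leaves.

**Theorem 3.2.** *Let $L$ be a smoothness profile on $\mathcal C$ with $L_\sigma\alpha_\sigma^0\ge1$ for all $\sigma$. Set $\Lambda=\sum_\sigma L_\sigma\alpha_\sigma^0$ and $\Delta_\theta=\Delta+2\theta\Lambda$. For every selection rule, the stopped run has the following properties.*

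*(a) $\mathbb P(\tau<\infty)\le2\theta\Lambda/D$, and $\alpha_\sigma\ge1/(4L_\sigma)$ throughout.*

*(b) The partial gradients are square summable:*

$$\mathbb E\sum_{k\le\tau}\frac{\|v_k\|^2}{4L_{\sigma(k)}}\le\mathbb E\sum_{k\le\tau}t_k\|v_k\|^2\le2\Delta_\theta.$$

*For independent uniform blocks, $\mathbb E\sum_{k\le\tau}\|\nabla f(x_k)\|_*^2\le8s\Delta_\theta$.*

*(c) If $K$ is fixed or is a stopping time, the first $K$ iterations use at most $\sqrt{2\,\mathbb E[K]\,\Delta_\theta/\theta}$ probes in expectation.*

A profile on $\mathcal C$ exists whenever $\mathcal C$ is bounded and $\nabla f$ is locally Lipschitz. The condition $L_\sigma\alpha^0_\sigma\ge1$ can be met by enlarging it. By (c), $K$ iterations cost $K+O(\sqrt K)$ queries, so in the long run the method uses one partial gradient per iteration.

**Corollary 3.3.** *Let $L\in[1,\rho]^s$ be a smoothness profile on $\mathbb R^p$, and let all $\alpha^0_\sigma=1$. The query counts below are expectations.*

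*(a) **Random order.** Use uniform blocks and return a uniformly chosen iterate $\hat x$. With $\theta=\Delta/(s\rho)$, one obtains $\mathbb E\|\nabla f(\hat x)\|_*^2\le\varepsilon^2/6$ in $O(s(T+\sqrt{\rho T}))$ queries. With $\theta=\varepsilon^2/s$, which involves neither $\Delta$ nor $\rho$, the count is $O(s(T+\rho))$.*

*(b) **Cyclic or shuffled order.** Use $\theta=\Delta/(s\rho)$ and sweep through the blocks. Skip steps 2–5 whenever $\alpha_\sigma\|[\nabla f(x)]_\sigma\|^2\le\varepsilon^2/(4s)$, and stop after a sweep in which all blocks are skipped. The final point satisfies (1). The count is $O(s^2T_1+s\sqrt{\rho T_1})$, where $T_1=T+\log\rho$.*

*(c) **Linear convergence.** Under (2), restarting the random-order method gives $\mathbb E[f(\hat x)-f^*]\le2^{-n}\Delta$ in $O(ns(\kappa+\sqrt{\rho\kappa}))$ queries.*

## 4 Lower Bounds

### 4.1 Stationary points

Let $\mathcal F(s,\rho,\Delta)$ consist of the pairs $(f,L)$, with $s$ blocks of any dimensions, such that $f\in C^\infty$, $L\in[1,\rho]^s$, $f(0)-f^*\le\Delta$, and

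$$|\nabla^2f(x)[v,v]|\le\|v\|_L^2\qquad\text{for all }x,v.$$

In particular, $L$ is a smoothness profile of $f$. A method is given $s,\rho,\Delta,\varepsilon$ and the block dimensions, but not $L$.

Let $\mathsf K_{\rm rand}$ be the smallest query budget with which some randomized gradient-only method returns a point satisfying (1), with probability at least $2/3$, on every member of the class. Define $\mathsf K_{\rm det}$ in the same way for deterministic methods.

**Theorem 4.1.** *There is an absolute constant $T_0$ such that, for all $s\ge2$, $\rho\ge1$ and $T\ge T_0$,*

$$\mathsf K_{\rm det}=\Theta(s\rho T),\qquad \mathsf K_{\rm rand}=\Theta\big(s(T+\sqrt{\rho T})\big).$$

*The implied constants are absolute. The lower bounds $\Omega(s\rho T)$ and $\Omega(s\sqrt{\rho T})$ hold already for scalar blocks.*

### 4.2 An exponential separation

Criterion (1) involves the unknown profile, so one might suspect that the difficulty lies only in recognizing a good iterate. The next theorem rules this out. It measures progress by the objective and credits a method with the best point it ever queries.

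We also let the method ask adaptive yes/no questions about $(f,L)$. A linesearch test such as (3) is one question, and so is a comparison of the losses of two runs.

**Theorem 4.2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $s\ge200$, $\rho\ge1$, $\kappa\ge\kappa_0$ and $\Delta>0$.*

*(a) Consider a randomized method that makes at most $\min\{cs\sqrt{\rho\kappa},\,e^{cs}\}$ queries and asks at most $cs$ yes/no questions. There is a pair $(f,L)\in\mathcal F(s,\rho,\Delta)$ with scalar blocks, satisfying (2), such that with probability at least $1-3e^{-s/100}$ every queried or returned point $x$ has*

$$f(x)-f^*>\tfrac1{12}\,(f(0)-f^*).$$

*(b) For a deterministic gradient-only method with at most $\min\{cs\rho\kappa,\,e^{cs}\}$ queries, the same conclusion holds with certainty.*

Take $\kappa=\kappa_0$ and $\rho=4^s$. Backtracking reduces the gap by any fixed factor in $O(s^2)$ evaluations, whereas every gradient-only method needs $2^{\Omega(s)}$ queries. By (2) and $L_\sigma\ge1$, both the weighted and the Euclidean gradient norms also stay large at every queried point.

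When $\rho\ge\kappa$, the term $s\sqrt{\rho\kappa}$ matches Corollary 3.3(c). The exponential term corresponds to grid search. Our instances have $L\in\{1,\rho\}^s$, and they can be solved by running BCGD with each of these $2^s$ profiles.

Call a method *unit-invariant* if, for every positive diagonal matrix $U$, its sequence of queries on $f\circ U$ is distributed as the image under $U^{-1}$ of its sequence on $f$.

**Corollary 4.3.** *Let $s\ge200$. For every unit-invariant gradient-only method, there is an $f\in C^\infty(\mathbb R^s)$ with*

$$\|\nabla^2f\|\le1,\qquad\|\nabla f\|^2\ge\frac2{\kappa_0}(f-f^*),$$

*on which, with probability at least $1-3e^{-s/100}$, none of the first $\lfloor e^{cs}\rfloor$ query points reduces the gap $f(0)-f^*$ by a factor of 12.*

Gradient descent with stepsize 1 achieves this reduction on the same function in $O(1)$ iterations.

All the lower bounds remain valid if a query also returns every derivative of $[\nabla f]_\sigma$ at $x$. After division by $s$, they therefore apply to methods that use full gradients and Hessians.

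## 5 Conclusion

Gradients can replace function values for learning blockwise stepsizes when the objective is convex in each block. For general smooth objectives, deterministic rules lose the full factor $\rho$. Random probing reduces the loss to an additive $s\sqrt{\rho T}$, which is optimal. Exact invariance to units has exponential cost even under the PL condition.

Our upper bounds concern smooth unconstrained problems with exact gradients. We leave open a proximal version, the best dependence on $s$ for cyclic orders, and the power of $o(s)$ exact function values in place of yes/no answers.

## A Proofs

### A.1 Proof of Proposition 3.1

Both tests pass when $\alpha_\sigma\le1/(2L_\sigma)$. Hence $\alpha_\sigma\ge1/(4L_\sigma)$ throughout, and there are at most $s\log_2(4\rho)$ halvings. Under block convexity, (4) implies (3).

Each iteration therefore decreases $f$ by at least $\|v\|^2/(8L_\sigma)$, a quantity whose conditional mean is $\|\nabla f(x)\|_*^2/(8s)$. Summing over $\lceil48sT\rceil$ iterations gives the first claim. Under (2), the expected gap contracts by $1-1/(4s\kappa)$ per iteration, which gives the second. □

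### A.2 Proof of Theorem 3.2

We use Lemma A.1 below. Part (i) and induction give $\alpha_\sigma\ge1/(4L_\sigma)$ and $t_k\ge1/(4L_{\sigma(k)})$.

At the successive alarms of block $\sigma$, its stepsize equals $\alpha^0_\sigma,\alpha^0_\sigma/2,\dots$. The sum of $L_\sigma\alpha_\sigma$ over all alarms is thus at most $2\Lambda$. By part (ii), the total error $\Xi=\sum_{k\le\tau}\xi_k$ satisfies

$$\mathbb E\,\Xi\le2\theta\Lambda.$$

Telescoping part (ii) gives, for every finite $n\le\tau$,

$$f(x_{n+1})-f(x_0)+\frac12\sum_{k\le n}t_k\|v_k\|^2\le\Xi. \tag{5}$$

If $\tau<\infty$, then $f(x_{\tau+1})=f(x_0)+D$ by continuity, so $\Xi\ge D$. Markov's inequality completes (a).

Using $f(x_{n+1})\ge f^*$ in (5) gives $\sum_{k\le\tau}t_k\|v_k\|^2\le2\Delta+2\Xi$, and the display in (b) follows. The event $\{k\le\tau\}$ and the point $x_k$ are determined before $\sigma(k)$ is drawn. For uniform blocks, the conditional mean of $\|v_k\|^2/L_{\sigma(k)}$ is therefore $\|\nabla f(x_k)\|_*^2/s$. This completes (b).

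Finally, part (iii) and the Cauchy–Schwarz inequality bound the expected number of probes by

$$\mathbb E\sum_{k<K,\ k\le\tau}\sqrt{t_k\|v_k\|^2/\theta}\le\Big(\mathbb E[K]\cdot\mathbb E\sum_{k\le\tau}t_k\|v_k\|^2/\theta\Big)^{1/2}.$$

Together with (b), this proves (c). □

**Lemma A.1.** *Consider an iteration $k\le\tau$ with block $\sigma$ and current stepsize $\alpha\ge1/(4L_\sigma)$. Let $\mathbb E_k$ and $\mathbb P_k$ condition on everything that precedes its probes.*

*(i) Both $t_k$ and the updated stepsize are at least $1/(4L_\sigma)$.*

*(ii) There is a random variable $\xi_k\ge0$ such that*

$$f(x_{k+1})\le f(x_k)-\tfrac12t_k\|v_k\|^2+\xi_k,\qquad\mathbb E_k\xi_k\le\theta L_\sigma\alpha\,\mathbb P_k(\text{alarm}).$$

*(iii) The conditional mean number of probes is at most $\mathbb E_k\sqrt{t_k\|v_k\|^2/\theta}$.*

*Proof.* Write $v=v_k$ and $\nu=\nu_k$. The case $v=0$ is trivial, so assume $v\ne0$. Put $\varphi(t)=f(x_k-tv)$, and let $\bar t$ be the largest $t\le\alpha$ with $x_k-[0,t]v\subset\mathcal C$. On $[0,\bar t]$, the derivative $\varphi'$ is $L_\sigma\|v\|^2$-Lipschitz, so

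$$\varphi'(t)\le-(1-L_\sigma t)\|v\|^2. \tag{6}$$

Define

$$A=\{t\in[0,\bar t]:\varphi'(t)>-\tfrac12\|v\|^2\},\qquad\mu(t)=|A\cap[0,t]|,$$

where $|\cdot|$ is Lebesgue measure. Then $t_k$ is the first Poisson point in $A$, or $\bar t$ if there is none.

(i) By (6), every point of $A$ exceeds $1/(2L_\sigma)$. An alarm therefore implies $\alpha\ge t_k>1/(2L_\sigma)$. If $\bar t<\alpha$, then $\bar t\ge1/L_\sigma$, since otherwise $\varphi'(\bar t)<0$ and the path would remain in $\mathcal C$ beyond $\bar t$. In the remaining case $t_k=\alpha$.

(ii) For $t\in A$, let $t'$ be the last point of $[0,t]$ outside $A$. It exists because $A$ is relatively open and $0\notin A$. Then

$$\varphi'(t)+\tfrac12\|v\|^2\le L_\sigma\|v\|^2(t-t')\le L_\sigma\|v\|^2\mu(t).$$

Outside $A$, the left side is nonpositive. Since $\mu'=\mathbf 1_A$ almost everywhere, integration over $[0,t_k]$ gives the descent inequality with

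$$\xi_k=\tfrac12L_\sigma\|v\|^2\mu(t_k)^2=\tfrac12\theta L_\sigma\alpha\,(\nu\mu(t_k))^2.$$

Put $h=\nu|A|$. The variable $\nu\mu(t_k)$ is distributed as the minimum of $h$ and a standard exponential variable, and $\mathbb P_k(\text{alarm})=1-e^{-h}$. Hence

$$\mathbb E_k(\nu\mu(t_k))^2=\int_0^h2ue^{-u}\,du=2(1-e^{-h}-he^{-h})\le2\,\mathbb P_k(\text{alarm}).$$

(iii) The time $t_k$ is a bounded stopping time of the Poisson process, so the mean number of probes is $\nu\,\mathbb E_kt_k$. Since $t_k\le\alpha$, we have $\nu t_k\le\sqrt{t_k\|v\|^2/\theta}$. □

### A.3 Proof of Corollary 3.3

We apply Theorem 3.2 with $D=\infty$ and $\Lambda\le s\rho$.

(a) If $\hat x$ is uniform among $x_0,\dots,x_{K-1}$, then

$$\mathbb E\|\nabla f(\hat x)\|_*^2\le8s\Delta_\theta/K. \tag{7}$$

For $\theta=\Delta/(s\rho)$ we have $\Delta_\theta\le3\Delta$. Then $K=\lceil144sT\rceil$ suffices, with at most $\sqrt{6Ks\rho}$ expected probes. For $\theta=\varepsilon^2/s$ we have $\Delta_\theta\le\varepsilon^2(T+2\rho)$. Then $K=\lceil48s(T+2\rho)\rceil$ suffices, with at most $K$ expected probes.

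(b) The point does not move during the last sweep. Since $1/L_\sigma\le4\alpha_\sigma$, it satisfies (1).

The visits that are not skipped form a run of Algorithm 1; let $K$ be their number. At most $s\log_2(4\rho)$ of them raise an alarm. Each of the others has $t_k\|v_k\|^2>\varepsilon^2/(4s)$. Theorem 3.2(b) gives

$$\mathbb E K\le24sT+s\log_2(4\rho).$$

There are at most $K+1$ sweeps, and at most $\sqrt{6s\rho\,\mathbb EK}$ expected probes.

(c) In stage $j=0,1,\dots$, restart from the previous output with unit stepsizes, $\theta=2^{-j}\Delta/(s\rho)$ and $K=\lceil24s\kappa\rceil$. Let $\delta_j$ be the gap at the start of stage $j$. By (2) and (7), applied with the actual gap,

$$\mathbb E\delta_{j+1}\le\tfrac16\big(\mathbb E\delta_j+2\cdot2^{-j}\Delta\big).$$

Induction gives $\mathbb E\delta_j\le2^{-j}\Delta$. By Theorem 3.2(c) and Jensen's inequality, each stage uses at most $\sqrt{6Ks\rho}$ expected probes. □

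### A.4 Proof of Theorem 4.1

**Upper bounds.** The gradient of $f$ is $\rho$-Lipschitz. Among $\lceil2\rho T\rceil$ iterates of gradient descent with stepsize $1/\rho$, the one with the smallest gradient satisfies $\|\nabla f\|_*\le\|\nabla f\|\le\varepsilon$. This costs $O(s\rho T)$ queries.

For the randomized bound, use Corollary 3.3(a) and abort if the number of probes exceeds six times the bound on its mean. By Markov's inequality, the total failure probability is at most $1/6+1/6$.

**The hard instances.** Fix two smooth functions on $\mathbb R$:

- a nondecreasing $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1/8,\infty)$;
- a nonnegative $\psi$, supported in $[0,1]$, with integral 1.

Let $\beta\ge1$ bound $\chi'$, $|\chi''|$ and $|\psi'|$, and put $C_0=3+5\beta$.

Let $m=\lfloor s/2\rfloor\ge s/3$. Group the coordinates of $\mathbb R^s$ into pairs $(a_j,b_j)$, leaving one unused if $s$ is odd. Write

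$$z_j=a_j+b_j,\qquad y_j^{+}=b_j,\qquad y_j^{-}=-a_j.$$

Given signs $\omega\in\{\pm1\}^m$, call $b_j$ *stiff* if $\omega_j=+1$, and call $a_j$ stiff if $\omega_j=-1$. All other coordinates are *soft*.

For $\lambda\ge1$, smooth functions $r_1,\dots,r_m$ on $\mathbb R$ are *admissible* if

$$r_j\ge0,\qquad|r_j''|\le\lambda,\qquad\sum_j\sup r_j\le m.$$

Define

$$Q=\frac12\sum_j(z_j-\omega_j)^2,\qquad R=\sum_jr_j\big(y_j^{\omega_j}\big),\qquad\mathcal G_\omega=\{x:Q(x)\le m/8\},$$

$$F^0=Q+R,\qquad F^1=Q+\chi(Q/m)R.$$

The construction rests on the following identity, valid for either sign $\omega_j$:

$$\tfrac12(z_j-\omega_j)^2+2y_j^{\omega_j}=\tfrac12z_j^2-a_j+b_j+\tfrac12. \tag{8}$$

Let $\Phi=\sum_j(\frac12z_j^2-a_j+b_j)$, which does not depend on $\omega$. By (8), every soft partial derivative of $F^0$ equals that of $\Phi$. The stiff partial derivative in pair $j$ also does so wherever $r_j'=2$.

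**Scaling.** For $q\ge4\beta$, set $\lambda=\rho q$ and $\gamma^2=2C_0q\Delta/(3m)$. For $F\in\{F^0,F^1\}$, define

$$f(x)=\frac{\gamma^2}{C_0q}F(x/\gamma),\qquad L_\sigma=\begin{cases}1&\text{if }\sigma\text{ is soft},\\ \rho&\text{if }\sigma\text{ is stiff}.\end{cases} \tag{9}$$

Lemma A.2 below shows that $(f,L)\in\mathcal F(s,\rho,\Delta)$ and that

$$\|\nabla f(x)\|_*^2\ge\frac{2\gamma^2}{(C_0q)^2}\,Q(x/\gamma). \tag{10}$$

The scaling does not depend on $\omega$, so queries to $f$ and to $F$ simulate one another.

**The bounds involving $\rho$.** Take $F=F^0$ and $q=T/(6C_0)$, which is allowed when $T\ge24\beta C_0$. If $x/\gamma\notin\mathcal G_\omega$, then (10) gives

$$\|\nabla f(x)\|_*^2>\frac{\Delta}{6C_0q}=\varepsilon^2.$$

A successful method must therefore return a point of $\gamma\mathcal G_\omega$.

By Lemma A.4 with $N=1$, a deterministic method needs more than $m\lambda/12=\Omega(s\rho T)$ queries. By Lemma A.5 with $N=1$, a randomized method with at most $m\sqrt\lambda/(400\sqrt\beta)$ queries has average success probability at most $1/10+1/2<2/3$. Hence $\mathsf K_{\rm rand}=\Omega(s\sqrt{\rho T})$.

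**The bound $\Omega(sT)$.** We use the following result from [2, Section 5]. There is an absolute constant $\ell$ such that, for every integer $n\ge1$, there is a random $C^\infty$ function $G$ on some $\mathbb R^d$ with two properties:

- $\|\nabla^2G\|\le\ell$ and $G(0)-\inf G\le\ell n$;
- for any randomized algorithm with access to values and all derivatives, with probability at least $7/8$ each of its first $n$ iterates has $\|\nabla G\|>1/2$.

Assume $T\ge16\ell^2$, and put $n=\lfloor T/(16\ell^2)\rfloor$ and $\zeta^2=16\ell^2\varepsilon^2/s$. Take independent copies $G_1,\dots,G_s$ and set

$$f(x)=\frac{\zeta^2}{\ell}\sum_\sigma G_\sigma([x]_\sigma/\zeta),\qquad L=(1,\dots,1).$$

This pair belongs to $\mathcal F(s,\rho,\Delta)$.

Suppose a method makes at most $sn/2$ queries and returns $\hat x$. At least $s/2$ blocks receive fewer than $n$ queries. Call such a block *lucky* if $\|\nabla G_\sigma([\hat x]_\sigma/\zeta)\|\le1/2$. Given the other copies, the queries to block $\sigma$ followed by the output form an algorithm for $G_\sigma$. So each block is lucky with probability at most $1/8$.

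By Markov's inequality, with probability at least $1/2$ fewer than $s/4$ blocks are lucky. In that case

$$\|\nabla f(\hat x)\|_*^2>\frac{\zeta^2}{\ell^2}\cdot\frac s4\cdot\frac14=\varepsilon^2.$$

Thus $\mathsf K_{\rm rand}>sn/2=\Omega(sT)$. □

**Lemma A.2.** *Let $w_\sigma=1$ on soft coordinates and $w_\sigma=\lambda$ on stiff ones. For admissible $r_j$ and $F\in\{F^0,F^1\}$:*

*(i) $|\nabla^2F[v,v]|\le C_0\|v\|_w^2$;*

*(ii) $F\ge Q$ and $F(0)\le3m/2$;*

*(iii) the squares of the soft partial derivatives of $F$ sum to at least $2Q$;*

*(iv) $F^1\le C_0Q$, and $F^1=F^0$ outside the closed set $\mathcal G_\omega$.*

*Proof.* We have $0\le R\le m$ and $Q(0)=m/2$, which gives (ii). Part (iv) follows from the definition of $\chi$ and the bound $\chi(t)\le\beta t$ for $t\ge0$.

We prove (i) and (iii) for $F^1$. The same computations with $\chi\equiv1$ cover $F^0$. Since $R$ does not depend on the soft coordinates, the soft partial derivative in pair $j$ is $(1+\chi'R/m)(z_j-\omega_j)$. Its first factor is at least 1, which gives (iii).

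For (i), differentiation gives

$$\nabla^2F^1[v,v]=\Big(1+\frac{\chi'R}m\Big)\nabla^2Q[v,v]+\frac{\chi''R}{m^2}\langle\nabla Q,v\rangle^2+\frac{2\chi'}m\langle\nabla Q,v\rangle\langle\nabla R,v\rangle+\chi\nabla^2R[v,v].$$

We have $0\le\nabla^2Q[v,v]\le2\|v\|_w^2$ and $|\nabla^2R[v,v]|\le\|v\|_w^2$. Wherever $\chi'$ or $\chi''$ is nonzero, $Q\le m/8$, so

$$\langle\nabla Q,v\rangle^2\le4Q\|v\|_w^2\le\tfrac m2\|v\|_w^2.$$

The conditions $r_j\ge0$ and $r_j''\le\lambda$ imply $(r_j')^2\le2\lambda r_j$. Hence

$$\langle\nabla R,v\rangle^2\le2R\|v\|_w^2\le2m\|v\|_w^2.$$

The four terms are thus at most $2(1+\beta)$, $\beta/2$, $2\beta$ and $1$ times $\|v\|_w^2$ in absolute value. These constants sum to at most $C_0$. □

**Lemma A.3.** *Suppose at most $m/8$ of the signs $\omega_j$ are fixed, and the others are independent and uniform. Then every fixed point lies in $\mathcal G_\omega$ with probability at most $\pi_m:=\min\{1/2,e^{-m/15}\}$.*

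*Proof.* Take $\operatorname{sgn}0=1$. Each index with $\omega_j\ne\operatorname{sgn}z_j$ contributes at least $1/2$ to $Q$. A point of $\mathcal G_\omega$ therefore has at most $m/4$ such indices.

Among the $n\ge7m/8$ free indices, their number is $\mathrm{Binomial}(n,1/2)$, and $n/2-m/4\ge3m/16$. Symmetry gives the bound $1/2$. Hoeffding's inequality gives $\exp(-9m/128)\le e^{-m/15}$. □

**Lemma A.4.** *Suppose a deterministic method makes at most $m\lambda/12$ queries and then lists $N<1/\pi_m$ points. There are signs $\omega$ and admissible $r_j$ such that, when the method runs on $F^0$, no listed point lies in $\mathcal G_\omega$.*

*Proof.* Run the method with the partial derivatives of $\Phi$ as answers. By Lemma A.3 and a union bound, there is an $\omega$ for which no listed point lies in $\mathcal G_\omega$.

Let $Y_j$ be the set of values of $y_j^{\omega_j}$ at the queries to the stiff coordinate of pair $j$. Define

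$$\phi_j(y)=\min\{2,\,(4-\lambda\operatorname{dist}(y,Y_j))_+\},$$

with $\phi_j=0$ if $Y_j$ is empty. This function is $\lambda$-Lipschitz, equals 2 within distance $2/\lambda$ of $Y_j$, and has integral at most $12|Y_j|/\lambda$.

Convolve $\phi_j$ with a smooth probability density supported in $[-1/\lambda,1/\lambda]$. Let $r_j$ be the antiderivative of the result that vanishes at $-\infty$. These functions are admissible, because $\sum_j|Y_j|\le m\lambda/12$. Moreover, $r_j'=2$ in a neighborhood of $Y_j$. By (8), $F^0$ gives the same answers as $\Phi$, so the method produces the same list. □

**Lemma A.5.** *Let $\lambda\ge4\beta$. There is a distribution over signs $\omega$ and admissible $r_j$ with the following property. If a randomized method makes $K\le m\sqrt\lambda/(400\sqrt\beta)$ queries to $F^0$ and then lists $N$ points, the probability that some listed point lies in $\mathcal G_\omega$ is at most*

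$$\min\{1/10,\,e^{-m/15}\}+N\pi_m.$$

*Proof.* Put $\eta=2\sqrt{\beta/\lambda}\le1$, so that $2\eta K\le m/100$. Let $r$ be the smooth 1-periodic function with minimum 0 and

$$r'(u)=1-\eta^{-1}\psi(u/\eta),\qquad0\le u\le1.$$

It exists because this derivative has mean zero. Since $r'\le1$, we have $0\le r\le1$.

Draw uniform signs $\omega_j$ and uniform shifts $u_j^+,u_j^-\in\mathbb R/\mathbb Z$, all independently. Set

$$r_j(y)=r\big(2y+u_j^{\omega_j}\big).$$

Then $|r_j''|\le4\beta/\eta^2=\lambda$, so these functions are admissible.

Say that a query to $b_j$ *hits* if $2y_j^++u_j^+\in[0,\eta]$ modulo 1. Say that a query to $a_j$ hits if $2y_j^-+u_j^-\in[0,\eta]$ modulo 1. These definitions do not involve $\omega$. By (8), a query that misses returns the corresponding partial derivative of $\Phi$.

We now strengthen the oracle. For an unopened pair, it reports whether each query hits. It *opens* pair $j$, disclosing $(\omega_j,u_j^+,u_j^-)$, at the first hit or at the $\lceil1/(2\eta)\rceil$-th query to that pair, whichever comes first. All answers of the original oracle can be computed from this information, because $F^0$ is a sum over pairs.

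Fix the random seed of the method and condition on a transcript. For an unopened pair, the transcript only excludes certain arcs of length $\eta$ for its two shifts, and there are fewer than $1/(2\eta)$ such arcs. This has two consequences:

- the unopened signs remain independent and uniform;
- each unopened shift is uniform on a set of measure at least $1/2$, so the next query to an unopened pair hits with probability at most $2\eta$.

Let $H$ count the pairs opened by hits. Then

$$\mathbb EH\le m/100,\qquad\mathbb Ee^H\le\big(1+2\eta(e-1)\big)^K\le e^{m/50}.$$

At most $2\eta K\le m/100$ further pairs are opened by reaching the query limit. Opening more than $m/8$ pairs therefore requires $H>m/10$. By Markov's inequality, this has probability at most $\min\{1/10,e^{-2m/25}\}\le\min\{1/10,e^{-m/15}\}$.

On every other transcript, Lemma A.3 applies to each of the $N$ listed points. A union bound finishes the proof. □

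### A.5 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Set $\kappa_0=4\beta C_0^2$, and use (9) with $F=F^1$ and $q=\kappa/C_0^2$. Lemma A.2 gives $Q\le F^1\le C_0Q$, so $f^*=0$. By (10),

$$\|\nabla f(x)\|_*^2\ge\frac{2\gamma^2}{(C_0q)^2}\cdot\frac{F^1(x/\gamma)}{C_0}=\frac2\kappa f(x).$$

Thus (2) holds. If $x/\gamma\notin\mathcal G_\omega$, then

$$\frac{f(x)}{f(0)}>\frac{m/8}{3m/2}=\frac1{12}.$$

Working with the unscaled function, call a run *successful* if it queries or returns a point of $\mathcal G_\omega$. It remains to bound the probability of success.

For a gradient-only method with a fixed seed, the runs on $F^0$ and $F^1$ coincide up to the first query in $\mathcal G_\omega$, by Lemma A.2(iv). Success is therefore the same event for both functions. We can apply Lemmas A.4 and A.5 to the list consisting of all $K$ query points and the output.

Here $\lambda=\rho\kappa/C_0^2$. Choose an absolute constant $c\le1/200$ small enough that

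$$cs\sqrt{\rho\kappa}\le\frac{m\sqrt\lambda}{400\sqrt\beta},\qquad cs\rho\kappa\le\frac{m\lambda}{12}.$$

For (b), note that $K+1\le2e^{s/200}<e^{s/45}\le1/\pi_m$ when $s\ge200$. Lemma A.4 gives the claim.

For (a), suppose the method asks at most $J\le cs$ questions. Replace their answers by fair coins, keeping the query budget in force. This gives a gradient-only method. On each instance, its success probability is at least $2^{-J}$ times that of the original method. By Lemma A.5, the average success probability of the original method is at most

$$2^J(K+2)e^{-m/15}\le3e^{s/100-s/45}\le3e^{-s/100}.$$

Some fixed instance has success probability at most this average. □

*Proof of Corollary 4.3.* Take $\kappa=\kappa_0$ and choose $\rho$ so large that $cs\sqrt{\rho\kappa}\ge e^{cs}$. Apply Theorem 4.2(a) to the first $\lfloor e^{cs}\rfloor$ queries of the method, obtaining a pair $(f,L)$.

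Let $U=\operatorname{diag}(L)^{-1/2}$. The function $f\circ U$ has Hessian norm at most 1, and $\|\nabla(f\circ U)(x)\|=\|\nabla f(Ux)\|_*$. It therefore satisfies the stated PL inequality. By unit invariance, the objective values at the query points have the same distribution for $f\circ U$ as for $f$. □

*Higher derivatives.* Each time we identified a partial derivative of $F^0$ with one of $\Phi$ or $F^1$, the two agreed on a neighborhood of the query point. Opened pairs are disclosed completely, and the result of [2] already allows all derivatives. The proofs are therefore unchanged when a query also returns every derivative of $[\nabla f]_\sigma$.
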